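# Klee's Measure Problem in High-Dimensional Streams with Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimating the volume of a union of axis-aligned rectangles in $[\Delta]^d$, in one pass over $m$ insertions and deletions after which every rectangle has non-negative multiplicity. Without deletions, space and update time polynomial in $d$ and $\log m$ are known. With deletions, known algorithms use either space linear in $m$ or update time exponential in $d$. We give a randomized $(1\pm\varepsilon)$-approximation whose space and expected update time are
$$\varepsilon^{-2}\,(\log\Delta)^{O(1)}\;2^{O\left(\sqrt{\log (m/\varepsilon)\,\log^3 d}\;+\;\log^3 d\right)}.$$
This is subpolynomial in the length of the stream and quasi-polynomial in the dimension. The same sketch estimates any $[0,1]$-valued function of the depth, summed over the union, with additive error $\varepsilon$ times the volume. It also yields the frequency moments $F_k$, $0<k<1$, when the final multiplicities are 0 or 1. For hypercubes, the size of the sketch and the expected update time are polynomial in $d$ and $\log m$.

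**Keywords:** Klee's measure problem, rectangle efficiency, dynamic streams, high dimensions, distinct elements

## 1. INTRODUCTION

A conjunction of range predicates on $d$ attributes describes a rectangle. The number of points satisfying at least one of a collection of such conjunctions is the volume of their union, and computing it is Klee's measure problem [14]. The collection may be too large to store, its members may be withdrawn as well as added, and $d$ may be large.

Tirthapura and Woodruff [21] gave the first streaming algorithm for $d>1$, and it supports deletions. They sought, and stated, bounds polynomial in $d$. As reported in [16, Remark 1.8], that claim was later retracted: the update time of their method is polynomial in $(\log\Delta)^d$.

Meel, Vinodchandran and Chakraborty [16] obtained linear dependence on $d$, but for insertions only. Bhore, Bringmann, Chan and Wang [5] recently gave two algorithms with deletions. One works in any dimension and stores all the objects. The other uses polylogarithmic space and is for constant dimension.

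Thus small space, deletions and high dimension have been achieved two at a time. To our knowledge, no earlier algorithm with deletions has both space sublinear in the stream length and update time subexponential in $d$. We give such an algorithm.

### 1.1 Problem Definition

A rectangle is a product $B=I_1\times\cdots\times I_d$ of non-empty intervals of $[\Delta]=\{1,\dots,\Delta\}$, and $|B|$ is its number of points. The input consists of at most $m$ updates $(B,+1)$ or $(B,-1)$. It is fixed independently of the algorithm's coins, and the bound $m$ is known.

Let $w_B$ be the sum of the updates to $B$. **We assume throughout that $w_B\ge0$ for every $B$ at the end of the stream.** This holds, for instance, if only rectangles that are present get deleted. Call $B$ *live* if $w_B>0$.

The *depth* of a point is $n(x)=\sum_{B\ni x}w_B$. Let $V$ be the number of points of positive depth. For a function $f:\{0,\dots,m\}\to[0,1]$ with $f(0)=0$, put
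$$\Sigma_f=\sum_x f(n(x)).$$
The choice $f(n)=\min(n,1)$ gives $\Sigma_f=V=F_0$. For $k>0$ we write $F_k=\sum_x n(x)^k$.

We take $d,m,\Delta\ge2$ and $0<\varepsilon<1/2$. Logarithms are to base 2 unless written $\ln$, space is measured in bits, and an evaluation of $f$ counts as one step.

### 1.2 Our Results

Write
$$\mathcal C=(\log\Delta)^{O(1)}\;2^{O\left(\sqrt{\log (m/\varepsilon)\log^3 d}\,+\,\log^3 d\right)} .$$
For every $0<\gamma\le1$ we have $\mathcal C\le(\log\Delta)^{O(1)}(m/\varepsilon)^{\gamma}\,2^{O(\log^3 d/\gamma)}$. Each algorithm below succeeds with constant probability, which can be amplified by taking medians.

- **Volume and depth (Theorem 10).** We estimate $\Sigma_f$ to within $\varepsilon V$ using space, expected update time and query time $\varepsilon^{-2}\mathcal C$. In particular, we obtain a $(1\pm\varepsilon)$-approximation for Klee's measure problem. The function $f$ may be supplied after the stream.

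- **Fractional moments (Theorem 11).** If every final multiplicity is 0 or 1, we obtain a $(1\pm\varepsilon)$-approximation to $F_k$, $0<k<1$, at cost $\varepsilon^{-6}\mathcal C$.

- **Hypercubes (Theorem 12).** If all inputs are hypercubes, of arbitrary and varying sizes, the sketch size and the expected update time are $\varepsilon^{-2}\,\mathrm{poly}(d,\log(m\Delta/\varepsilon))$. Here the scratch space used during an update is bounded only in expectation.

For constant $\varepsilon$ and $\log\Delta=m^{o(1)}$, the cost is $m^{o(1)}$ in every dimension up to $2^{o((\log m)^{1/3})}$. The bound $(\log\Delta)^d$ is already at least $m$ when $d\ge\log m$ and $\Delta\ge 4$.

**Extensions:** Give each rectangle a height in $[\Delta]$. The sum over all points of the largest height of a live rectangle covering the point is a union volume in $d+1$ dimensions. So Theorem 10 also handles the MAX aggregate under deletions.

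**Limitations:** For general rectangles we do not reach $\mathrm{poly}(d,\log m)$, and we do not handle negative final multiplicities. Both remain open. For constant $d$, the algorithm of [21] is faster than ours and allows arbitrary signs.

### 1.3 Our Techniques

As in [21, 5], we fix a sparse random set in advance. Each update lists the sampled points in its rectangle and adds them to, or subtracts them from, a sparse recovery sketch. The difficulty is the listing.

We build the sample on a binary tree over the coordinates. Each node takes the product of the samples of its children and thins it with a hash function. This works if, at every node, the sampling density is roughly the reciprocal of the volume of the rectangle's projection. Different shapes need different densities, however, and there are exponentially many shapes.

To let one sample serve all shapes, we attach a *label* $z\in\mathbb N^d$ to each point. A rectangle uses labels with $z_i$ roughly proportional to $1/|I_i|$. Once labels are attached, the projections of all rectangles have comparable sizes. The price is that a point may be sampled under many labels, so the rectangles containing it must use nearly the same ones.

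Apart from a negligible set of points, two rectangles through a common point overlap in a $1/\mathrm{poly}(m/\varepsilon)$ fraction of each. Their vectors of logarithmic side lengths are then within $O(\log(m/\varepsilon))$ in $\ell_1$. The label set has to be insensitive to such a change.

Put $s_i\propto z_i|I_i|$. The set $\{\prod_i s_i\le1\}$ is completely insensitive, since it depends on the rectangle only through its volume. But it has infinite measure, and its partial products are unbounded. Our main idea is to replace multiplication, at every node of the tree, by the *soft product*
$$a\odot b=q\cdot\max(a,b)^{1+1/q}\min(a,b)^{1-1/q}.$$
This operation preserves Lebesgue measure, so its sublevel sets have exactly computable volumes. A constant fraction of the unit sublevel set is balanced at all nodes to within $2^{O(q\log d)}$. It also differs so little from multiplication that overlapping rectangles agree on labels up to a factor $(m/\varepsilon)^{O(\log d/q)}$. Choosing $q$ to balance the resulting costs gives our bound.

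### 1.4 Other Approaches

The convolution technique of Pagh [18], used in [21], handles a hash function with $R$ values in time polynomial in $R$ and $d$. Subsampling needs $R$ exponential in $d$. With a linear hash function, one can instead solve a linear system in each dyadic piece of the rectangle, but there may be $(\log\Delta)^{\Omega(d)}$ pieces.

One could also round the shapes and keep a separate sampler for each rounded shape. Rounding can keep a typical overlapping pair together. That does not suffice, because $m$ rectangles through one point may still be rounded in polynomially many ways, and their samples can overwhelm the rest of the union. Lemma 5 is a deterministic bound that holds for all overlapping rectangles at once.

### 1.5 Related Work

Range-efficient counting in one dimension was developed in [3, 19]. The insertion-only bounds of [16] were refined in [15, 17], and fractional moments of set streams are studied in [2]. For offline approximation, see [13, 6]. Swartworth and Woodruff [20] give fast sampling-based sketches for tensors with two and three modes.

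We borrow several ideas. Listing the solutions of a linear hash function in dyadic ranges is from [3, 21]. Treating sparse recovery as a black box follows [5]. Sharing a point among the sets that cover it goes back to Karp, Luby and Madras [13], and Section 3.2 uses subsampling in the manner of Indyk and Woodruff [11].

Our tree sampler is related to product codes for nearest neighbor search [4] and to the recursive tensor sketch of [1]. Auxiliary coordinates appear in consistent weighted sampling [12]. The requirement that nearby inputs produce few distinct keys is that of geometric hashing in [8]. The Laplace variable that Lemma 3 attaches to each node resembles the binary tree mechanism of differential privacy [7, 9]. We have not found the soft product in earlier work.

**Paper Overview:** Section 2 constructs the sampler. Section 3 uses it to estimate the volume and the fractional moments. Section 4 treats hypercubes.

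## 2. RECTANGLE-SAMPLER

We may assume that $\Delta$ is a power of 2. Fix a binary tree whose leaves are the coordinates $1,\dots,d$. We identify a node $u$ with the set of leaves below it, and call its children $u0$ and $u1$. A subscript $u$ on a point or a rectangle denotes projection to those coordinates. We omit the subscript at the root.

**Fact 1.** *Let $H(y)=Ay+c$ be a uniformly random affine map over $GF(2)$. Its values at any two distinct inputs are independent and uniform. If some bits of $y$ are prescribed, Gaussian elimination lists the solutions of $H(y)=0$ in polynomial space, with polynomial set-up time and polynomial time per solution.*

### 2.1 Sampling on a Tree

Let $Y$ be a finite alphabet, encoded in binary. Let the *densities* $\lambda_u$ be powers of 2, with $\lambda_i\le1$ at leaves and $\lambda_u\le\lambda_{u0}\lambda_{u1}$ at internal nodes.

Each node $u$ has an independent hash function $H_u$ on $Y^u$, as in Fact 1. Its output length is chosen so that it vanishes with probability $\lambda_u$ at a leaf, and with probability $\lambda_u/(\lambda_{u0}\lambda_{u1})$ at an internal node. Define
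$$P_i=\{y\in Y:H_i(y)=0\},\qquad P_u=\{y\in P_{u0}\times P_{u1}:H_u(y)=0\}.$$
Then $\Pr[y\in P_u]=\lambda_u$ for every $y\in Y^u$.

For $p=2^{-r}\le 1$, let $P[p]$ consist of the points of $P$ on which the first $r$ bits of one further independent hash function vanish.

**Lemma 2.** *Let $\Omega\subseteq\Omega^+\subseteq Y^d$. Suppose that for each $y\in\Omega$ there are sets $\Gamma_u(y)\subseteq Y^u$, one for each node, such that:*

1. *$|\Gamma_u(y)|\ge 2d/\lambda_u$;*
2. *for any family $\mathcal A$ of disjoint nodes, replacing $y_u$ by an element of $\Gamma_u(y)$ for every $u\in\mathcal A$ gives a point of $\Omega^+$.*

*Then $N=|\Omega\cap P[p]|$ satisfies $\mathbf E[N^2]\le\mu+3\mu^2$, where $\mu=\lambda p|\Omega^+|$.*

**Proof.** For $y\ne y'$, let $\mathcal A$ be the family of maximal nodes on which they agree. The two points face the same test at nodes in or below $\mathcal A$, and independent tests elsewhere. Hence
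$$\Pr[y,y'\in P[p]]=(\lambda p)^2\prod_{u\in\mathcal A}\lambda_u^{-1}.$$

Fix $y$ and $\mathcal A$, and let $E$ be the set of $y'\in\Omega$ that agree with $y$ on all nodes of $\mathcal A$. By the two hypotheses, each $y'\in E$ gives at least $\prod_{u\in\mathcal A}(2d/\lambda_u)$ points of $\Omega^+$. Distinct members of $E$ differ outside $\bigcup\mathcal A$, so they give disjoint sets of points. Therefore $|E|\le|\Omega^+|\prod_{u\in\mathcal A}\lambda_u/(2d)$.

The tree has fewer than $2d$ nodes, so
$$\sum_{y'\in\Omega\setminus\{y\}}\Pr[y,y'\in P[p]]\le(\lambda p)^2|\Omega^+|\sum_{\mathcal A}(2d)^{-|\mathcal A|}\le(\lambda p)^2|\Omega^+|\Big(1+\frac1{2d}\Big)^{2d}.$$
Summing over $y\in\Omega$ gives at most $3\mu^2$. The terms with $y=y'$ contribute at most $\mu$. ■

### 2.2 The Soft Product

Until Section 4, we take $d=2^h$ with $h\ge1$ and use the complete binary tree. This can be arranged by adding coordinates in which every rectangle has the interval $\{1\}$.

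Fix an integer $q\ge2h$, and put $\eta=1/q$ and $\rho=q(h+2)$. For $a,b>0$ define
$$a\odot b=q\max(a,b)^{1+\eta}\min(a,b)^{1-\eta}=q\,ab\,e^{\eta|\ln(a/b)|}.$$
For $s\in\mathbb R_{>0}^d$ define
$$G_i=s_i,\qquad G_u=G_{u0}\odot G_{u1},\qquad D_u=\ln(G_{u0}/G_{u1}).$$
The function $G_u$ depends only on $s_u$. For $0<\tau\le1$ let
$$Q_u(\tau)=\{s_u:\ \tau/2\le G_u\le\tau,\ \text{ and } |D_v|\le\rho\ln2\text{ for all internal }v\subseteq u\}.$$
Let $Q=Q(1)$ be this set at the root.

**Lemma 3.**

*(a) The operation $\odot$ is increasing in each argument. If $\delta_i=\ln(s_i'/s_i)$, then for every node $u$,*
$$\Big|\ln\frac{G_u(s')}{G_u(s)}-\sum_{i\in u}\delta_i\Big|\le2\eta h\sum_{i\in u}|\delta_i|.$$
*In particular, $|\ln G_u(s')-\ln G_u(s)|\le2\sum_{i\in u}|\delta_i|$.*

*(b) The map $s_u\mapsto(G_u,(D_v)_{\text{internal }v\subseteq u})$ sends Lebesgue measure to the product of Lebesgue measure on $\mathbb R_{>0}$ and $|u|-1$ probability distributions, each with density $\frac\eta2e^{-\eta|D|}$. In particular, $\mathrm{vol}\{G_u\le\tau\}=\tau$.*

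*(c) We have $\mathrm{vol}\,Q_u(\tau)=\frac\tau2(1-\frac1{4d})^{|u|-1}\ge\frac38\tau$. On $Q_u(\tau)$, every node $v\subseteq u$ satisfies*
$$\min(\tau/2,\,2^{-2\rho})\le G_v\le2^\rho.$$

**Proof.** (a) Increasing $\ln a$ by $\delta$ increases $\ln(a\odot b)$ by an amount between $(1-\eta)\delta$ and $(1+\eta)\delta$. So changing one $\ln s_i$ by $\delta_i$ changes $\ln G_u$ by $c\,\delta_i$, where
$$1-\eta h\le(1-\eta)^h\le c\le(1+\eta)^h\le1+2\eta h.$$
Now change the coordinates one at a time.

(b) Let $g=a\odot b$ and $D=\ln(a/b)$. Then $ab=\eta g e^{-\eta|D|}$, and
$$da\,db=\tfrac12\,d(ab)\,dD=\tfrac\eta2e^{-\eta|D|}\,dg\,dD.$$
The claim follows by induction on the height of $u$.

(c) Under the density in (b), $|D|>\rho\ln2$ has probability $2^{-\eta\rho}=1/(4d)$. This gives the volume.

If $v'$ is a child of $v$, then $G_{v'}^2=\eta\,G_v\,e^{-\eta|D_v|\pm D_v}$. Since $\eta\le1/2$ and $\log q\le\rho/2$, on $Q_u(\tau)$ we have
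$$\tfrac12(\log G_v-2\rho)\le\log G_{v'}\le\tfrac12(\log G_v+\rho).$$
The bounds on $G_v$ follow by induction downward from $u$. ■

We write $\nu=\mathrm{vol}\,Q=\frac12(1-\frac1{4d})^{d-1}$.

### 2.3 Labels

Set
$$J=d\log\Delta+1,\qquad M=2^{2\rho+4}d,\qquad \kappa=\lceil\log(32m^3/\varepsilon)\rceil,\qquad K=2^{\lceil4\kappa h/q\rceil}.$$
Let $S$ be the least power of 2 that is at least $C_0\,dJM\Delta/\varepsilon$, where $C_0$ is a large absolute constant. Let $Z=2^\rho S$.

Our alphabet is $Y=[\Delta]\times[Z]$. We write an element of $Y^u$ as $y=(x,z)$, a point together with a label. **RectangleSampler** is the tree sampler with densities
$$\lambda_u=M/S^{|u|}.$$
Thus a leaf keeps an element with probability $M/S$, and an internal node keeps one with probability $1/M$.

For a rectangle $B=\prod_i I_i$, define $s^B(z)$ by $s^B(z)_i=z_i|I_i|/S$. Put $G^B_u(z)=G_u(s^B(z))$, and let
$$A_B=\{z\in[Z]^d:s^B(z)\in Q\},\qquad L_u^B(\tau)=\{(x,z)\in B_u\times[Z]^u:G_u^B(z)\le\tau\}.$$

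**Lemma 4.** *For every rectangle $B$ and node $u$:*

*(a) For all $\tau>0$, at most $\tau S^{|u|}/|B_u|$ labels $z\in[Z]^u$ have $G_u^B(z)\le\tau$. Hence $|L_u^B(\tau)|\le\tau S^{|u|}$.*

*(b) $|B|\,|A_B|=\big(1\pm\frac{\varepsilon}{4J}\big)\,\nu S^d$.*

*(c) $|L_u^B(2^{-2\rho})|\ge2d/\lambda_u$.*

**Proof.** Associate with $z\in\mathbb N^u$ the cell $\prod_{i\in u}\big((z_i-1)|I_i|/S,\ z_i|I_i|/S\big]$. Its upper corner is $s^B(z)$, its volume is $|B_u|/S^{|u|}$, and its sides are at most $\Delta/S$.

By Lemma 3(c), every cell meeting a set $Q_u(\tau)$ has its label in $[Z]^u$. Put
$$\zeta=2^{2\rho+2}d\Delta/S\le\varepsilon/(4C_0dJ).$$

(a) If the upper corner has $G_u\le\tau$, then by monotonicity so does the whole cell. Apply Lemma 3(b).

(b) Consider a cell that meets $Q$. By Lemma 3(c), all its points have all coordinates at least $2^{-2\rho}-\Delta/S\ge2^{-2\rho-1}$. Within the cell, each $\ln s_i$ therefore varies by at most $2^{2\rho+1}\Delta/S$. By Lemma 3(a), each $\ln G_v$ varies by at most $\zeta$, and each $D_v$ by at most $2\zeta$.

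Now take a point in the symmetric difference of $Q$ and the union of the cells of $A_B$. Its cell meets both $Q$ and the complement of $Q$. So the point has $G\le e^\zeta$, and at least one of the following holds:

- $\ln G$ is within $\zeta$ of $0$ or of $-\ln2$;
- some $|D_v|$ is within $2\zeta$ of $\rho\ln2$.

By Lemma 3(b), these points have volume $O(d\zeta)$. This is at most $\nu\varepsilon/(4J)$ when $C_0$ is large.

(c) The set $Q_u(2^{-2\rho-1})$ has volume at least $2^{-2\rho-3}$, and its points have all coordinates at least $2^{-2\rho-2}$. Moving one of these points to the upper corner of its cell increases $\ln G_u$ by at most $2\zeta\le\ln2$. So at least $2^{-2\rho-3}S^{|u|}/|B_u|$ labels have $G_u^B\le2^{-2\rho}$. Finally, $2^{-2\rho-3}S^{|u|}=2d/\lambda_u$. ■

Call two rectangles $B,B'$ *close* if $|B\cap B'|\ge2^{-\kappa}\max(|B|,|B'|)$.

**Lemma 5.** *If $B$ and $B'$ are close, then for every label $z$,*
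$$\frac{G^{B'}(z)}{|B'|}\le K\,\frac{G^B(z)}{|B|}.$$

**Proof.** We have
$$\sum_i\Big|\log\frac{|I_i'|}{|I_i|}\Big|\le\sum_i\Big(\log\frac{|I_i|}{|I_i\cap I_i'|}+\log\frac{|I_i'|}{|I_i\cap I_i'|}\Big)=\log\frac{|B|\,|B'|}{|B\cap B'|^2}\le2\kappa.$$
Apply Lemma 3(a) to $s^B(z)$ and $s^{B'}(z)$. Here $\sum_i\delta_i=\ln(|B'|/|B|)$, and the error term is at most $4\eta h\kappa\ln2\le\ln K$. ■

**Rectangle-Efficiency:** It remains to list the sampled points of a rectangle. The set $L^B(2K)$ contains very unbalanced points, so we cannot simply list both children up to a common threshold. We start from the child with the smaller value.

**Lemma 6.** *Given $B$, the set $P\cap L^B(2K)$ can be listed without repetition in expected time $K\,2^{O(qh^2)}\,\mathrm{poly}(\log(m\Delta/\varepsilon))$. The working space is $2^{O(qh)}\,\mathrm{poly}(\log(m\Delta/\varepsilon))$ in the worst case.*

**Proof.** We define a procedure $\mathrm{List}(u,\tau)$ that outputs $P_u\cap L_u^B(\tau)$ one element at a time, for $\tau$ a power of 2. We show that at height $\ell$ it takes at most $C_\ell(1+\tau)$ steps in expectation, where $C_\ell=(O(M))^{\ell+1}$. A step is a hash evaluation, an operation from Fact 1, or one of the exact computations described at the end of the proof.

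By Lemma 4(a), for all $a>0$,
$$\mathbf E\,|P_u\cap L_u^B(a)|\le Ma.\tag{1}$$

At a leaf, $L_i^B(\tau)$ is a product of two intervals. Split it into $O(\log\Delta\log Z)$ products of dyadic intervals, and apply Fact 1 to each. We count the set-up for all of them as one step. By (1), $C_0'=O(M)$ steps per unit of $1+\tau$ suffice, which is the case $\ell=0$.

Now let $u$ be internal, and suppose that $G_u^B\le\tau$. Let $a$ be the smaller of the values of its two children. Then $a\le\sigma:=\sqrt{\eta\tau}$, and the larger value is at most
$$r(a)=\sigma\,(\sigma/a)^{(1-\eta)/(1+\eta)}.$$

For each child $v$ of $u$, with sibling $v'$, do the following, rounding thresholds up to powers of 2.

1. Run $\mathrm{List}(v,\sigma)$.
2. For each of its outputs with value $a\le\sigma$, run $\mathrm{List}(v',r(a))$.
3. Output a resulting pair if $G_u^B\le\tau$, if $H_u$ vanishes on it, and if the value at $v'$ is at least $a$. When $v=u1$, require the value at $v'$ to be strictly larger than $a$.

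Every element of $P_u\cap L_u^B(\tau)$ is output exactly once.

The hash functions below $v'$ are independent of those below $v$. So an output of value $a$ causes $O(C_{\ell-1}(1+r(a)))$ further steps in expectation. Since $r$ is decreasing, (1) bounds the expected sum of $1+r(a)$ over these outputs by
$$M\int_0^\sigma(1+r(a))\,da=M\Big(\sigma+\frac{1+\eta}{2\eta}\,\sigma^2\Big)\le M(\sigma+\tau)\le2M(1+\tau).$$
Step 1 costs $O(C_{\ell-1}(1+\tau))$. Hence $C_\ell=O(M)\,C_{\ell-1}$. Since $M=2^{O(qh)}$, the root call takes $K\,2^{O(qh^2)}$ steps in expectation.

No intermediate list is stored, and at most one call is active at each node.

Finally, all comparisons can be made exactly. At height $\ell$,
$$(G_u^B)^{q^\ell}=q^{q^\ell}\big(\max{}^{q^{\ell-1}}\big)^{q+1}\big(\min{}^{q^{\ell-1}}\big)^{q-1},$$
where $\max$ and $\min$ are the values of the children. By induction this is a rational number with $(2q)^\ell\cdot O(\log(\Delta Z))$ bits.

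Every node value has logarithm $O(d\log(\Delta Z))$ in absolute value. So in passing from a threshold to that of a recursive call, the absolute value of its logarithm grows by at most $O(d\log(\Delta Z))$. The rounded thresholds are found by exact comparisons of integer powers. Each step therefore takes time and space $2^{O(qh)}\,\mathrm{poly}(\log(m\Delta/\varepsilon))$. ■

The last paragraph of the proof also shows how to test $z\in A_B$ exactly.

## 3. RECTANGLE-EFFICIENT $F_0$ WITH DELETIONS

We use the following standard form of sparse recovery; see [10].

**Fact 7.** *Consider integer vectors whose indices and entries have at most $\beta$ bits, and which are non-negative at query time. There is a linear sketch with space and query time $W\,\mathrm{poly}(\beta,\log W)$, and update time $\mathrm{poly}(\beta,\log W)$, that either returns the vector exactly or reports failure. If the vector has at most $W$ non-zero entries, it is returned with probability at least $0.99$.*

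**Proof.** Hash the indices into $2W$ cells with a pairwise independent function, and repeat this $O(\log W)$ times. Each cell stores $\sum v_i$, $\sum i\,v_i$ and $\sum i^2v_i$. By the equality case of Cauchy–Schwarz, these sums show whether a cell has exactly one non-zero entry, and they determine that entry. If the support has size at most $W$, then with probability $0.99$ each of its entries is alone in some cell. Recovery is complete exactly when the recovered entries sum to $\sum_i v_i$. ■

The *class* of a rectangle is $b(B)=\lceil\log|B|\rceil\in\{0,\dots,J-1\}$. For a class $b$ and $y=(x,z)\in Y^d$, we say that $B$ *reports to* $(b,y)$ if
$$b(B)\le b,\qquad x\in B,\qquad G^B(z)/|B|\le2K\,2^{-b}.$$
In that case $y\in L^B(2K)$. In the other direction, a rectangle of class $b$ reports to $(b,y)$ for every $y\in L^B(1)$, and in particular for every $y\in B\times A_B$.

Define three counters:

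- $c_1(b,y)$ is the sum of $w_B$ over rectangles of class less than $b$ that report to $(b,y)$.
- $c_2(b,y)$ is the sum of $w_B$ over rectangles of class $b$ that report to $(b,y)$.
- $c_3(b,y)$ is the sum of $w_B|B|$ over rectangles of class $b$ with $y\in B\times A_B$.

These are linear in the multiplicities, and $0\le c_3\le2^bc_2$. Put
$$\varphi(b,y)=\frac{c_3}{c_2}\big(f(c_1+c_2)-f(c_1)\big)$$
when $c_3>0$, and $\varphi(b,y)=0$ otherwise. Then $|\varphi(b,y)|\le2^b$. None of these quantities is random. The algorithm, given in Figure 1, maintains the counters on a sample.

---

Let $T=\lceil C_1J^3K^4/\varepsilon^2\rceil$ for a large constant $C_1$, and let $W=200\,TJMK^2$. For $0\le b,j<J$, let $p_{b,j}=\min(1,2^{b-j})$.

1. Draw $T$ independent copies $P^1,\dots,P^T$ of RectangleSampler.
2. For each level $0\le j<J$, keep one sketch from Fact 7. Its vector consists of the counters $c_1,c_2,c_3$ for all triples $(t,b,y)$ with $y\in P^t[p_{b,j}]$.
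3. On an update $(B,\pm1)$, list $P^t\cap L^B(2K)$ for each $t$. For each listed $y$, and all $b$ and $j$, update the counters to which $B$ contributes.
4. On a query, take the smallest $j$ whose sketch is recovered, and output the average over $t$ of
$$X_j^t=\sum_b\frac1{\nu Mp_{b,j}}\sum_{y\in P^t[p_{b,j}]}\varphi(b,y).$$

**Figure 1:** The algorithm for $\Sigma_f$.

---

Call a point *bad* if it lies in two live rectangles that are not close, and *good* otherwise. There are at most $m$ live rectangles, each of size at most $V$. So the set $\mathrm{Bad}$ of bad points satisfies
$$m\,|\mathrm{Bad}|\le m\cdot\frac{m^2}2\,2^{-\kappa}V\le\frac{\varepsilon V}{64}.\tag{2}$$

**Lemma 8.** *Let $\Phi=\frac1{\nu S^d}\sum_b\sum_{y\in Y^d}\varphi(b,y)$. Then $|\Phi-\Sigma_f|\le\varepsilon V/2$.*

**Proof.** Points of depth zero contribute to neither sum.

Let $x$ be a good point of positive depth. Let $n_b$ and $n_{<b}$ be its depths among the rectangles of class $b$ and of class less than $b$.

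Suppose $c_3(b,(x,z))>0$. Then $z\in A_B$ for some live $B\ni x$ of class $b$. Every live $B'\ni x$ is close to $B$, so Lemma 5 gives
$$G^{B'}(z)/|B'|\le K/|B|\le2K\,2^{-b}.$$
Thus every such $B'$ of class at most $b$ reports. It follows that $c_1=n_{<b}$ and $c_2=n_b$.

If $n_b>0$, Lemma 4(b) gives
$$\sum_z\frac{c_3(b,(x,z))}{n_b}=\sum_{B\ni x,\ b(B)=b}\frac{w_B}{n_b}\,|B|\,|A_B|=\Big(1\pm\frac\varepsilon{4J}\Big)\nu S^d.$$
Hence the contribution of $x$ to $\Phi$ is
$$\sum_b\Big(1\pm\frac\varepsilon{4J}\Big)\big(f(n_{<b}+n_b)-f(n_{<b})\big).$$
Each difference has absolute value at most 1, and the differences telescope to $f(n(x))$. So the contribution is $f(n(x))\pm\varepsilon/4$.

Now let $x$ be bad. Every $B$ counted in $c_3$ has $w_B\le c_2$. Therefore
$$\sum_{b,z}|\varphi(b,(x,z))|\le\sum_{\text{live }B\ni x}|B|\,|A_B|\le2m\,\nu S^d.$$
The error at $x$ is at most $2m+1\le3m$. By (2), the total error is at most $\varepsilon V/4+3\varepsilon V/64$. ■

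**Lemma 9.** *Let $R_b$ be the set of $y$ such that some live rectangle reports to $(b,y)$. Then*
$$|R_b|\le3K^2\,2^{-b}S^dV.$$

**Proof.** By Lemma 4(a), for any $B$ and $a>0$, at most $aS^d$ labels satisfy $G^B(z)/|B|\le a$.

For a good point $x$ of positive depth, fix one live $B\ni x$. If any live rectangle reports to $(b,(x,z))$, then $G^B(z)/|B|\le2K^22^{-b}$ by Lemma 5. So $x$ occurs in $R_b$ with at most $2K^22^{-b}S^d$ labels.

A bad point occurs with at most $m\cdot2K2^{-b}S^d$ labels. Sum over all points and use (2). ■

**Theorem 10.** *Suppose all final multiplicities are non-negative. There is a one-pass algorithm which, for any fixed $f:\{0,\dots,m\}\to[0,1]$ with $f(0)=0$, returns $\Sigma_f\pm\varepsilon V$ with probability at least $4/5$. Its space, its query time, and its expected time for each update are*
$$\varepsilon^{-2}\,(\log\Delta)^{O(1)}\;2^{O\left(\sqrt{\log (m/\varepsilon)\log^3 d}\,+\,\log^3 d\right)}.$$
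*The sketch does not depend on $f$. In particular, it gives a $(1\pm\varepsilon)$-approximation to the volume of the union of the live rectangles.*

### 3.1 Finishing the Analysis for $F_0$-Estimation

**Proof (of Theorem 10).** If $V=0$, all counters vanish and the output is 0. Otherwise let $j^*=\lceil\log V\rceil<J$.

Write $g_{b,j}=2^b/p_{b,j}=\max(2^b,2^j)$. The root density is $\lambda=M/S^d$, so Lemma 9 gives
$$\mu_{b,j}:=\lambda\,p_{b,j}|R_b|\le3MK^2V/g_{b,j}.\tag{3}$$

*Accuracy.* For every level $j$ we have $\mathbf E[X_j^t]=\Phi$. Fix $j\le j^*$ and a class $b$ that contains a live rectangle. Other classes contribute zero. Then $b\le j^*$, so $g_{b,j}\le2V$.

Let $\Omega$ be the union of the sets $B\times A_B$ over the live rectangles of class $b$. It contains the support of $\varphi(b,\cdot)$. We apply Lemma 2 to $\Omega$, with $\Omega^+=R_b$.

For $y\in\Omega$, choose such a $B$ with $y\in B\times A_B$, and set $\Gamma_u(y)=L_u^B(2^{-2\rho})$. The first hypothesis is Lemma 4(c).

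For the second, Lemma 3(c) shows that every node value of $y$ is at least $2^{-2\rho}$. So the replacements do not increase the values at the replaced nodes. By monotonicity they do not increase $G^B$ either. The new point lies in $L^B(1)\subseteq R_b$, as required.

The term of $X_j^t$ for class $b$ has absolute value at most $\frac{g_{b,j}}{\nu M}\,|\Omega\cap P^t[p_{b,j}]|$. By Lemma 2 and (3), its second moment is at most
$$\Big(\frac{g_{b,j}}{\nu M}\Big)^2\big(\mu_{b,j}+3\mu_{b,j}^2\big)=O\Big(\frac{g_{b,j}K^2V}{M}+K^4V^2\Big)=O(K^4V^2).$$
By Cauchy–Schwarz over the classes, $\mathbf E[(X_j^t)^2]=O(J^2K^4V^2)$.

For large $C_1$, Chebyshev's inequality puts the average over $t$ within $\varepsilon V/2$ of $\Phi$, except with probability $1/(20J)$. So with probability at least $19/20$, this holds for all $j\le j^*$ simultaneously.

*Recovery.* A counter of $(b,y)$ can be non-zero only if $y\in R_b$. Since $g_{b,j^*}\ge V$, inequality (3) shows that the vector of level $j^*$ has at most $9\,TJMK^2$ non-zero entries in expectation. By Markov's inequality it has at most $W$, except with probability $1/20$. In that case it is recovered with probability at least $0.99$.

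No sketch ever returns a wrong vector. So with probability at least $4/5$, the algorithm chooses some $j\le j^*$ and outputs $\Phi\pm\varepsilon V/2$. Lemma 8 now gives the claimed accuracy.

*Resources.* The indices, counters and hash functions have $\mathrm{poly}(d,q,\log(m\Delta/\varepsilon))$ bits each. We store $O(Td)$ hash functions and $J$ sketches of capacity $W$. An update makes $T$ calls to Lemma 6 and updates $O(J^2)$ counters for each listed point.

Since $M=2^{O(qh)}$ and $K=2^{O(1+\kappa h/q)}$, all costs are at most
$$\varepsilon^{-2}\;2^{O(qh^2+\kappa h/q)}\;\mathrm{poly}(\log(m\Delta/\varepsilon)).$$
Take $q=2h+\lceil\sqrt{\kappa/h}\,\rceil$. The exponent becomes $O(h^3+\sqrt{\kappa h^3})$, and this absorbs all powers of $\log(m/\varepsilon)$. ■

### 3.2 Fractional Moments

The error in Theorem 10 is additive, so it does not directly resolve small regions of great depth. Subsampling the rectangles exposes them.

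**Theorem 11.** *Let $0<k<1$, and suppose every final multiplicity is 0 or 1. There is a one-pass algorithm that returns $(1\pm\varepsilon)F_k$ with probability at least $2/3$, using space and expected update time $\varepsilon^{-6}\mathcal C$.*

**Proof.** Let $I=\lceil\log m\rceil$ and $\Lambda=C(I/\varepsilon)^2$ for a large constant $C$.

For $i\ge1$, let $\psi_i$ be the continuous piecewise linear function that equals $2t-1$ on $[1/2,1]$, equals $2-t$ on $[1,2]$, and vanishes elsewhere. Let $\psi_0$ be the same, except that it equals 1 on $[0,1]$. Then $\sum_{i=0}^I\psi_i(2^{-i}t)=1$ for $0\le t\le2^I$.

Put $f_i(a)=(2^ia)^k\,\psi_i(a/\Lambda)$. Then
$$n^k=\sum_{i=0}^I f_i(2^{-i}n)\quad(0\le n\le m),\qquad 0\le f_i\le(2^{i+1}\Lambda)^k.$$

Substream $i$ keeps each rectangle with probability $2^{-i}$, using a pairwise independent hash of its description. Fix a point of depth $n>0$. Its depth $n_i$ in substream $i$ has mean $a=2^{-i}n$ and variance at most $a$. We claim that
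$$\mathbf E\,|f_i(n_i)-f_i(a)|=O(n^k/\sqrt\Lambda).$$
For $i=0$ the left side is zero. For $i\ge1$ there are three cases.

- If $\Lambda/4\le a\le4\Lambda$, then $f_i$ has Lipschitz constant $O(n^k/\Lambda)$, and $\mathbf E|n_i-a|\le2\sqrt\Lambda$.
- If $a<\Lambda/4$, then $f_i(a)=0$ and $\Pr[n_i>\Lambda/2]\le16a/\Lambda^2$. The expectation is $O(n^k(a/\Lambda)^{1-k}/\Lambda)=O(n^k/\Lambda)$.
- If $a>4\Lambda$, then $f_i(a)=0$, $\Pr[n_i<2\Lambda]\le1/\Lambda$, and $f_i\le n^k$.

Summing over points and substreams, $\sum_i\sum_xf_i(n_i(x))$ differs from $F_k$ by $O(IF_k/\sqrt\Lambda)$ in expectation.

Apply Theorem 10 to each substream, with $f_i$ rescaled into $[0,1]$ and with accuracy $\varepsilon'=\varepsilon/(C\Lambda I)$. Take medians, so that all $I+1$ estimates are accurate with probability $0.9$.

The error for substream $i$ is then at most $\varepsilon'(2^{i+1}\Lambda)^kV_i$, where $V_i$ is its union volume. Moreover,
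$$\mathbf E[V_i]\le\sum_x\min(1,2^{-i}n(x))\le2^{-ik}F_k.$$
So these error bounds sum to $O(\varepsilon'\Lambda IF_k)$ in expectation. For large $C$, Markov's inequality completes the proof. ■

## 4. HYPERCUBES IN POLYNOMIAL TIME

The volume of a hypercube determines the sizes of all its projections. Labels are therefore unnecessary, and one sampler per class suffices.

**Theorem 12.** *Suppose all input rectangles are hypercubes and all final multiplicities are non-negative. Then the guarantee of Theorem 10 can be achieved with sketch size, query time and expected update time $\varepsilon^{-2}\,\mathrm{poly}(d,\log(m\Delta/\varepsilon))$. The scratch space used during an update satisfies the same bound in expectation.*

**Proof.** Use any binary tree on the $d$ coordinates, without padding. Let $M$ be the power of 2 in $[4d,8d)$.

Refine the grid by a factor $2M$ in each coordinate. This multiplies $V$ and $\Sigma_f$ by $(2M)^d$, and makes every side at least $2M$. Define $J$ and the classes with respect to the refined grid.

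For each class $b\ge d\log(2M)$, take a tree sampler $P^{(b)}$ on the refined grid with densities
$$\lambda_u=M\,2^{-\lfloor b|u|/d\rfloor}.$$
These are valid: $\lambda_i\le1/2$ at leaves, and $\lambda_u/(\lambda_{u0}\lambda_{u1})\in\{1/M,\,1/(2M)\}$.

A hypercube has $|B_u|=|B|^{|u|/d}$. Hence
$$\lambda_u|B_u|\le2M\ \text{ if }b(B)\le b,\qquad\quad\lambda_u|B_u|\ge M/2\ge2d\ \text{ if }b(B)=b.\tag{4}$$

A hypercube of class at most $b$ lists $P^{(b)}_u\cap B_u$ from the leaves upward. It uses Fact 1 at the leaves, and tests all pairs at each internal node. By (4), each list has expected size at most $2M$. Sibling lists are independent, so each node tests at most $4M^2$ pairs in expectation.

At level $j$, for each $x\in P^{(b)}[p_{b,j}]$, maintain the depths $n_{<b}(x)$ and $n_b(x)$ as in Figure 1. Each point is sampled with probability $M/g_{b,j}$. By telescoping,
$$X_j=\sum_b\frac{g_{b,j}}M\sum_{x\in P^{(b)}[p_{b,j}]}\big(f(n_{<b}(x)+n_b(x))-f(n_{<b}(x))\big)$$
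has expectation exactly $\Sigma_f$.

The summand for class $b$ vanishes outside the union $U_b$ of the live hypercubes of that class. Apply Lemma 2 with $\Omega=\Omega^+=U_b$ and $\Gamma_u(x)=B_u$, where $B$ is any such hypercube containing $x$. The first hypothesis holds by (4), and the second because $B$ is a product. Here $\mu\le MV/g_{b,j}$.

As in Section 3.1, it follows that $\mathbf E[X_j^2]=O(J^2V^2)$ for $j\le j^*$. At level $j^*$, each copy has at most $2JM$ non-zero counters in expectation.

Use $T=O(J^3/\varepsilon^2)$ independent copies and sketches of capacity $O(TJM)$. The argument of Section 3.1 then gives the theorem. ■
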